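# Rejected outliers still move the minimum robust Wasserstein estimator: limits and bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Wasserstein distance $W^{(\lambda)}$ charges the same price $2\lambda$ for every observation lying far from the model. The minimum robust Wasserstein estimator (MRWE) is therefore said to reject such observations. We ask what the MRWE converges to when a proportion $\varepsilon$ of the sample consists of outliers, all rejected in this sense. The population criterion cannot decide, because it is constant on the set of models that dominate the inlier mass. First, we find in every dimension $d$ the term of order $n^{-1/d}$ that breaks this tie. It depends neither on $\lambda$ nor on the positions of the outliers. Second, we deduce that the MRWE is inconsistent whenever the model can raise its Rényi entropy of order $1-1/d$ to first order in an admissible direction. This covers the normal family for every $d$, $\varepsilon$ and $\lambda$. Third, we compute the bias on the line when the number of outliers lies between $\sqrt n$ and $n$. It equals $\varepsilon h^*$ to first order, where $h^*$ minimizes $\int dx/(1+h^\top s(x))$ and $s$ is the score. A normal variance is inflated by the factor $1+\varepsilon+o_P(\varepsilon)$. Fourth, for symmetric non-Gaussian stable laws we show that the estimated scale converges to $\sigma/(1-\varepsilon)$.

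## 1 Introduction

### 1.1 Related literature

Minimum Wasserstein distance estimation goes back to Bassetti, Bodini and Regazzini [6], and was developed for generative models by Bernton et al. [7]. One remote observation can make a Wasserstein distance arbitrarily large, and several modifications have been designed to prevent this. Mukherjee et al. [17] penalize changes of one marginal in total variation and show that this amounts to truncating the cost at $2\lambda$. Their robust optimal transport (ROBOT) problem is a Lagrangian form of partial transport [8].

Ma, Liu, La Vecchia and Lerasle [16] study the resulting metric $W^{(\lambda)}$ and the associated MRWE. Their Theorem 4.4 places the limit points of the MRWE among the minimizers of the population criterion. In their Section 5.1 they describe the truncation as "hard rejection", and in their Section 6 they point out that no influence function is available. For an M-estimator, hard rejection has a precise consequence: observations beyond the rejection point drop out of the estimating equation and cause no bias [13].

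The other guarantees that we know of for robust transport estimators are upper bounds. The argument of Donoho and Liu [12] bounds the bias by a multiple of $\varepsilon$ in regular models. Nietert, Cummings and Goldfeld [18] prove minimax rates for estimators based on partial transport. Jacobs et al. [14] locate the target of a Kullback–Leibler variant within a set that also contains the true parameter. None of these results says whether rejected outliers have any effect.

A separate literature studies transport with more supply than demand. Álvarez-Esteban et al. [2] show that trimming more than necessary produces over-fitting, and del Barrio and Matrán [9, 10] obtain the rates, including the order $n^{-1/d}$ for uniform samples. Akbarpour et al. [1] study excess supply on the line. The integral $\int p^{1-1/d}$ is familiar from balanced random matching [5, 11]. These works concern the size of the cost, whereas we are interested in its minimizer over a model.

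### 1.2 Our contributions

We show that rejected outliers bias the MRWE, and we determine the bias. The fitted model has mass one, while the inliers have mass $1-\varepsilon$. The outliers absorb the surplus at a fixed price, wherever it comes from. The criterion is then decided by the cost of moving the inliers over distances comparable to their spacings. This cost is reduced by placing the surplus where the data are sparse.

Theorem 4.2 gives the limiting criterion in every dimension, and Corollary 4.3 turns it into a test for inconsistency. Theorem 4.5 gives an explicit formula on the line, which plays the part of the influence function at infinity. It also identifies $\sqrt n$ as the number of rejected outliers beyond which root-$n$ consistency fails. Theorem 4.6 treats heavy tails, for which the estimator moves to the edge of the set of population minimizers.

We borrow three devices. The selection of a minimizer by a second-order limit follows [3]. The comparison of free and zero boundary conditions and the dyadic matching follow [5, 11]. The monotonicity of optimizers is the lattice argument of [19]. Two further steps are needed: we use the surplus to show that the two boundary conditions have the same limit, and we prove that this limit is differentiable. All proofs are in the Appendix.

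## 2 Robust optimal transport and remote outliers

### 2.1 ROBOT and its dual

Fix $\lambda>0$ and put $\Lambda=2\lambda$. For probability measures on $\mathbb R^d$, Kantorovich duality [16, Theorem 2.1] gives

$$W^{(\lambda)}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int(|x-y|\wedge\Lambda)\,d\pi=\sup\Big\{\int g\,d(\mu-\nu):0\le g\le\Lambda,\ \mathrm{Lip}(g)\le1\Big\}.\tag{1}$$

For a finite counting measure $\xi$, a locally integrable $q\ge0$ and a bounded 1-Lipschitz $u\ge0$, define

$$V(\xi,q;u)=\sup\Big\{\int g\,d\xi-\int gq\,dx:0\le g\le u,\ \mathrm{Lip}(g)\le1\Big\}.\tag{2}$$

We call $q$ the supply. The function $u$ will be either a constant or $u_B=\mathrm{dist}(\cdot,B^c)$ for an open cube $B$.

### 2.2 Estimation method

We use the $O\cup I$ framework of [16]. The sample $X_1,\dots,X_n$ has empirical measure $\hat\mu_n$, with inliers indexed by $I$ and outliers indexed by $O$. The proportion $\varepsilon_n=|O|/n$ is deterministic and tends to $\varepsilon\in[0,1)$. We write $\rho=1-\varepsilon$.

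**Assumption 2.1.** The sample space $\mathcal X$ of the model is $[0,1]^d$ or $\mathbb R^d$, and $\Theta\subset\mathbb R^k$ is compact. Each $\mu_\theta$ has a density $p_\theta$ that vanishes off $\mathcal X$, and $p_\theta(x)$ is positive and jointly continuous on $\Theta\times\mathcal X$. The inliers are i.i.d. from $\mu_\star=\mu_{\theta_\star}$, whose density is $p_\star$.

**Assumption 2.2.** The outliers are remote, in the sense that

$$\zeta_n:=\sup_{\theta\in\Theta}\mu_\theta\Big\{x:\min_{i\in O}|x-X_i|<\Lambda\Big\}=o_P(n^{-1/d}).$$

On the cube, $\zeta_n=0$ for any fixed contaminating law supported at distance at least $2\lambda$ from $\mathcal X$. For normal models it suffices that $\min_{i\in O}|X_i|\ge C\sqrt{\log n}$, with $C$ depending on $\Theta$.

By an MRWE we mean any estimator $\hat\theta_n\in\Theta$ such that

$$W^{(\lambda)}(\hat\mu_n,\mu_{\hat\theta_n})\le\inf_{\theta\in\Theta}W^{(\lambda)}(\hat\mu_n,\mu_\theta)+o_P(n^{-1/d}).$$

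By the triangle inequality, this includes the simulated version (MERWE) of [16] when the number $m$ of simulated points is so large that $\sup_\theta\mathrm E\,W^{(\lambda)}(\hat\mu_{\theta,m},\mu_\theta)=o(n^{-1/d})$.

Let $\xi_n=\sum_{i\in I}\delta_{X_i}$ and $V_n(\theta)=V(\xi_n,np_\theta;\Lambda)$.

**Lemma 2.3.** Under Assumptions 2.1 and 2.2, for every $\theta\in\Theta$,

$$0\le\Lambda\varepsilon_n+n^{-1}V_n(\theta)-W^{(\lambda)}(\hat\mu_n,\mu_\theta)\le\Lambda\zeta_n.\tag{3}$$

Hence $V_n(\hat\theta_n)\le\inf_\Theta V_n+o_P(n^{1-1/d})$. Moreover, $V_n/n$ converges uniformly in probability to a continuous nonnegative function whose zero set is

$$\mathcal F_\varepsilon=\{\theta\in\Theta:p_\theta\ge\rho p_\star\}.$$

First-order theory thus says only that $\hat\theta_n$ approaches $\mathcal F_\varepsilon$. On the cube, this set is a neighbourhood of $\theta_\star$ in $\Theta$ as soon as $\varepsilon>0$.

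## 3 Transport with surplus supply

### 3.1 Key notions

Let $\eta$ be a Poisson process of unit intensity on $\mathbb R^d$, let $Q_L=(-L/2,L/2)^d$, and fix $A\ge1$. For a constant supply $b>1$ set

$$D_L(b)=V(\eta|_{Q_L},b;u_{Q_L}),\qquad N_L(b)=V(\eta|_{Q_L},b\mathbf 1_{Q_L};AL).$$

These are the costs with zero and free boundary conditions, and $D_L\le N_L$. Define

$$\psi(b)=\sup_{L>0}L^{-d}\,\mathrm ED_L(b),\qquad b>1.$$

The function $\psi$ depends only on $d$. It is convex and nonincreasing, because each $D_L$ is. We extend it by $\psi(1)=\lim_{b\downarrow1}\psi(b)$ and by $\psi=+\infty$ on $[0,1)$. The extension is lower semicontinuous.

### 3.2 Some probabilistic properties

**Theorem 3.1.**

(i) For each $b>1$, $\psi(b)$ is finite, and both $L^{-d}D_L(b)$ and $L^{-d}N_L(b)$ converge to $\psi(b)$ in $L^1$ as $L\to\infty$.

(ii) Let $d=1$. There is $c_1\in(0,\infty)$ such that both $\delta L^{-1}D_L(1+\delta)$ and $\delta L^{-1}N_L(1+\delta)$ converge to $c_1$ in $L^1$ whenever $\delta\to0$ and $L\delta^2\to\infty$.

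A corner of $\psi$ at $1/\rho$ could hold the estimator at $\theta_\star$. The next result excludes this.

**Theorem 3.2.** On $(1,\infty)$, the function $\psi$ is strictly convex and continuously differentiable, and $\psi'<0$.

## 4 Limits of the minimum $W^{(\lambda)}$ estimator

Assumptions 2.1 and 2.2 are in force throughout this section. We write $B_z$ for the unit lattice cubes that tile $\mathcal X$. When it exists, $s=\nabla_\theta\log p_\theta|_{\theta=\theta_\star}$ denotes the score.

### 4.1 A fixed proportion of outliers

For $\varepsilon\in(0,1)$ define

$$\mathcal E_\varepsilon(\theta)=\int_{\mathcal X}(\rho p_\star)^{1-1/d}\,\psi\Big(\frac{p_\theta}{\rho p_\star}\Big)\,dx.$$

Let $\Theta^\circ_\varepsilon$ be the set of $\theta$ with $\inf_{\mathcal X}p_\theta/p_\star>\rho$. When $d=1$, membership also requires $\sum_z\sup_{B_z}p_\star/p_\theta<\infty$.

**Assumption 4.1.** If $d\ge2$, then $\sum_z\mu_\star(B_z)^{1-1/d}<\infty$. If $d=1$, then $\Theta_\varepsilon^\circ$ is not empty.

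This assumption always holds on the cube. Put

$$\Theta^*_\varepsilon=\Big\{\theta\in\Theta:\mathcal E_\varepsilon(\theta)\le\inf_{\Theta^\circ_\varepsilon}\mathcal E_\varepsilon\Big\}.$$

**Theorem 4.2 (Limit of the MRWE).** Let $\varepsilon\in(0,1)$ and let Assumption 4.1 hold. For each $\theta\in\Theta^\circ_\varepsilon$,

$$W^{(\lambda)}(\hat\mu_n,\mu_\theta)=2\lambda\varepsilon_n+n^{-1/d}\{\mathcal E_\varepsilon(\theta)+o_P(1)\}.$$

The set $\Theta_\varepsilon^*$ is nonempty and compact, and $\mathrm{dist}(\hat\theta_n,\Theta_\varepsilon^*)\to0$ in probability.

Suppose also that $\Theta$ is convex, that $\log p_\theta(x)$ is concave in $\theta$, and that either $d\ge2$ or $\mathcal X$ is bounded. Then $\Theta_\varepsilon^*=\operatorname{argmin}\mathcal E_\varepsilon$.

The concavity condition holds for exponential families in their natural parameter and for mixtures with unknown weights. For mixtures of linearly independent densities, Theorem 3.2 shows that $\Theta_\varepsilon^*$ is a single point.

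**Corollary 4.3 (Inconsistency).** Under the hypotheses of the first part of Theorem 4.2, there is $c>0$ with $\mathrm P(|\hat\theta_n-\theta_\star|\ge c)\to1$ in each of the following cases.

(i) $d=1$ and $\mathcal X=\mathbb R$.

(ii) $d\ge2$ or $\mathcal X$ is bounded, and there are $\theta_t\in\Theta$ with the following properties. The quotients $t^{-1}(p_{\theta_t}/p_\star-1)$ are bounded below uniformly in $t>0$ and $x$, and they converge pointwise as $t\downarrow0$ to a function $v$ with $\int p_\star^{1-1/d}v>0$.

(iii) $\mathcal X$ is bounded, $\theta_\star$ is interior to $\Theta$, $\nabla_\theta p_\theta(x)$ is jointly continuous, and $\int p_\star^{1-1/d}s\ne0$.

In case (iii), moreover, $\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\mathrm{dist}(\theta_\star,\Theta_\varepsilon^*)>0$.

For $d\ge2$, the vector in (iii) is a positive multiple of the gradient of the Rényi entropy of order $1-1/d$. For $d=1$ it is the gradient of $\int\log p_\theta\,dx$. The last assertion says that the bias is not $o(\varepsilon)$, so the order of the bound in [12] cannot be improved even when every outlier is rejected.

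### 4.2 A vanishing proportion of outliers

**Assumption 4.4.** We have $d=1$, the point $\theta_\star$ is interior to $\Theta$, and $p_\theta\ne p_\star$ for $\theta\ne\theta_\star$. The gradient $\nabla_\theta p_\theta(x)$ is jointly continuous, and the score has mean zero and linearly independent components. There is $h_0\in\mathbb R^k$ such that $w=1+h_0^\top s$ is positive, $\sum_z\sup_{B_z}w^{-1}<\infty$, and, uniformly in $x$,

$$p_\theta/p_\star\ge1+(\theta-\theta_\star)^\top s-o(|\theta-\theta_\star|)\,w.$$

On $[0,1]$ the last requirement is automatic, with $h_0=0$. Define

$$\mathcal K=\{h:1+h^\top s\ge0\text{ on }\mathcal X\},\qquad\mathcal B(h)=\int_{\mathcal X}\frac{dx}{1+h^\top s(x)}\quad(h\in\mathcal K),$$

and set $\mathcal B=+\infty$ off $\mathcal K$.

**Theorem 4.5 (Influence of rejected outliers).** Under Assumption 4.4, $\mathcal B$ has a unique minimizer $h^*$.

(i) If $|O|/\sqrt n\to\infty$ and $|O|/n\to0$, then

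$$\hat\theta_n=\theta_\star+\varepsilon_nh^*+o_P(\varepsilon_n).$$

(ii) If $|O|=O(\sqrt n)$ and the distribution function $F$ of $\mu_\star$ satisfies $\int\sqrt{F(1-F)}<\infty$, then $\hat\theta_n=\theta_\star+O_P(n^{-1/2})$.

We make three remarks.

(a) On $[0,1]$, convexity shows that $h^*=0$ exactly when $\int_0^1s\,dx=0$. On $\mathbb R$ we always have $h^*\ne0$, since $\mathcal B(0)=\infty$.

(b) Part (ii) is the standard argument for minimum distance estimators. We include it to show that the threshold $\sqrt n$ is exact when $h^*\ne0$.

(c) For $h\in\mathcal K$, the function $r=p_\star(1+h^\top s)$ is a probability density, and $p_{\theta_\star+\varepsilon h}=(1-\varepsilon)p_\star+\varepsilon r+o(\varepsilon)$ pointwise. The MRWE therefore spreads the rejected mass according to the available density $r$ that minimizes $\int p_\star/r$. By Cauchy–Schwarz, the unconstrained optimum is proportional to $\sqrt{p_\star}$.

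### 4.3 Heavy tails

For polynomial tails on the line, $\mathcal E_\varepsilon$ is identically infinite and the tails alone select the limit.

**Theorem 4.6.** Let $p$ be a continuous even density on $\mathbb R$, strictly decreasing on $[0,\infty)$, with $p(x)\sim c|x|^{-1-\alpha}$ for some $c,\alpha>0$. Let $p_\theta=\sigma^{-1}p((\cdot-m)/\sigma)$, where $\theta=(m,\sigma)$. Let $\varepsilon\in(0,1)$, and suppose that $\Theta$ contains $\{m_\star\}\times[\sigma_\star,\sigma_\star/\rho]$. Then

$$(\hat m_n,\hat\sigma_n)\to\Big(m_\star,\frac{\sigma_\star}{1-\varepsilon}\Big)\quad\text{in probability.}$$

## 5 Examples

**Normal family.** Let the mean and covariance be unknown, with $\theta_\star$ interior to $\Theta$. Multiplying $\Sigma_\star$ by $(1+t)^2$ gives a density at least $(1+t)^{-d}p_\star$. The corresponding function $v$ is $|\Sigma_\star^{-1/2}(x-m_\star)|^2-d$. For $d\ge2$, its mean under the density proportional to $p_\star^{1-1/d}$ is $d/(d-1)$, so Corollary 4.3(ii) applies. For $d=1$, these parameters lie in $\Theta^\circ_\varepsilon$ for small $t>0$, so Corollary 4.3(i) applies. The MRWE is therefore inconsistent for all $d$, all $\varepsilon\in(0,1)$ and all $\lambda$.

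On the line, take $\theta=(m,\sigma)$ and standardize, so that $s=(x,x^2-1)$. Assumption 4.4 holds with $w=(1+x^2)/2$, by a second-order expansion of $\log p_\theta$ and the inequality $e^y\ge1+y$. In the interior of $\mathcal K$,

$$\mathcal B(h)=\frac{\pi}{\sqrt{h_2(1-h_2)-h_1^2/4}},$$

so $h^*=(0,1/2)$. For $\sqrt n\ll|O|\ll n$ we obtain

$$\hat m_n=m_\star+o_P(\varepsilon_n),\qquad\hat\sigma_n^2=\sigma_\star^2\{1+\varepsilon_n+o_P(\varepsilon_n)\}.$$

**A fixed contaminating law.** Let $p_\theta(x)=1+\theta(2x_1-1)$ on $[0,1]^d$. Take for $\Theta$ a compact interval in $(-1,1)$ with $\theta_\star\ne0$ in its interior, and place all outliers at one point at distance $2\lambda$ from the cube. Then $\int p_\star^{1-1/d}s=\int p_\star^{-1/d}(2x_1-1)\,dx\ne0$. The MRWE converges to a deterministic value different from $\theta_\star$.

**Stable laws.** Theorem 4.6 covers the Student laws and the symmetric stable laws of index less than two, including the three stable laws simulated in [16]. If the scale is estimated, 20% of remote outliers inflate it by 25% in the limit.

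## 6 The role of $\lambda$

The objects $\mathcal E_\varepsilon$, $h^*$ and $\sigma_\star/(1-\varepsilon)$ do not involve $\lambda$. Changing $\lambda$ to another fixed value for which the outliers remain remote leaves the bias unchanged. Its source is the weight $1/n$ that each inlier keeps after the outliers have been rejected. Deleting the outliers and refitting with weights $1/|I|$ gives the MRWE of a clean sample, which is consistent in identifiable models. This supports the deletion step in the pre-processing procedure of [16].

Our results identify limits and do not quantify how fast they are reached. We have no closed form for $\psi$. An analogue of Theorem 4.5 for $d\ge2$ would require the behaviour of $\psi'$ near $1$, which we do not determine.

## Appendix

We use standard facts about Poisson processes (thinning, the Mecke formula and ergodicity under translations), for which see [15]. The abbreviation w.h.p. means with probability tending to one.

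### A.1 Auxiliary results

The value (2) increases with $\xi$ and $u$ and decreases with $q$. Also,

$$\sum_BV(\xi,q;u_B)\le V(\xi,q;\Lambda)\le\sum_{B'}V(\xi|_{B'},q\mathbf 1_{B'};\Lambda).\tag{4}$$

On the left, the $B$ are disjoint open cubes of side at most $\Lambda$, and the inequality follows by adding test functions. On the right, the $B'$ partition a set carrying $\xi$ and $q$, and the inequality follows by splitting the integrals.

**Lemma A.1.** If $q>0$ a.e. on $\{u>0\}$, then (2) has a unique maximizer $g$. If a second such problem satisfies $u\le\tilde u$, and $\xi-q\le\tilde\xi-\tilde q$ as measures on $\{u>0\}$, then $g\le\tilde g$.

*Proof.* Existence follows from the Arzelà–Ascoli theorem and Fatou's lemma. The envelope $\max_{x\in\xi}(g(x)-|\cdot-x|)_+$ lies below $g$ and agrees with it on $\xi$. Every maximizer therefore equals its envelope. It has compact support, and its gradient has norm one a.e. where it is positive.

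Apply this to the average of two maximizers. By strict convexity of the Euclidean ball, their gradients agree a.e. where the average is positive. Elsewhere both functions vanish. Hence they are equal.

For the comparison, put $f=(g-\tilde g)_+$. The function $g-f=g\wedge\tilde g$ is admissible for the first problem, so $\int f\,d(\xi-q)\ge0$. Thus $\int f\,d(\tilde\xi-\tilde q)\ge0$, and $\tilde g+f=g\vee\tilde g$ maximizes the second problem. Uniqueness gives $f=0$. ∎

Let $(P_t)$ be a unit-rate Poisson counting process, and put $S_\delta=\sup_{t\ge0}\{P_t-(1+\delta)t\}$. The Pollaczek–Khinchine formula [4] gives $\mathrm ES_\delta=1/(2\delta)$ for all $\delta>0$. For $\delta\le1$ we also have

$$\mathrm P(S_\delta>x)\le e^{-\delta x},\qquad\mathrm E\{P_t-(1+\delta)t\}_+\le\min\Big\{t,\frac2\delta e^{-\delta^2t/4}\Big\}.\tag{5}$$

Both bounds use $e^y-1-y\le y^2$ on $[0,1]$. The first follows because $\exp[\delta\{P_t-(1+\delta)t\}]$ is a supermartingale. The second follows from $y_+\le(2/\delta)e^{\delta y/2}$.

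A *plan* from $\xi$ to $q$ is a measure $\pi$ whose marginals are bounded by $\xi$ and $q\,dx$. If it leaves mass $e$ of $\xi$ unmatched, then for bounded $f\ge0$,

$$\int f\,d\xi-\int fq\le\int\{f(x)-f(y)\}\,d\pi+e\sup f.\tag{6}$$

The *dyadic plan* in a cube starts from a finest dyadic partition. It matches as much mass as possible inside each cell, and then repeats this in the parent cells. After a cell $C$ has been treated, the unmatched part of $\xi$ in $C$ has mass $\{\xi(C)-\int_Cq\}_+$. Mass matched when $C$ is treated travels at most the diameter of $C$.

**Lemma A.2.** Let $\xi$ be Poisson on a unit cube, with intensity function $\nu$ of total mass $N$. Then

$$\mathrm EV(\xi,(1+\delta)\nu;\Lambda)\le C\delta^{-1}N^{1-1/d},$$

where $C$ depends only on $d$ and $\Lambda$. This holds for $\delta\in(0,1]$, and for all $\delta>0$ when $d=1$. For the same values of $\delta$, we have $\psi(1+\delta)\le C/\delta$.

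*Proof.* For $d\ge2$, apply (5) and (6) to the dyadic plan and let the finest mesh tend to zero. The expectation is at most

$$C\sum_{j\ge0}2^{-j}\min\{N,2^{jd}/\delta\}\le C'\delta^{-1}N^{1-1/d}.$$

For $d=1$, work on $[0,1]$. Let $Y(x)=\xi[0,x]-(1+\delta)\int_0^x\nu$ and $Z(x)=Y(x)-\inf_{[0,x]}Y$. Then $Z\ge0$ and $dY\le dZ$. Integration by parts gives, for admissible $g$,

$$\int g\,dY\le\int g\,dZ\le\Lambda Z(1)+\int_0^1Z.$$

After a time change and a time reversal, each $Z(x)$ is stochastically smaller than $S_\delta$. This proves the bound. The statement on $\psi$ follows by taking $\nu$ constant and $\Lambda=1$, and dilating. ∎

Finally, extend the inliers to an infinite i.i.d. sequence. Let $\xi^a$ consist of its first $M$ terms, where $M$ is an independent Poisson variable of mean $na$. Then $\xi^a$ is Poisson with intensity $nap_\star$, and

$$\xi^{a_-}\le\xi_n\le\xi^{a_+}\quad\text{w.h.p.}\tag{7}$$

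whenever $a_-<1-\varepsilon_n<a_+$ and both gaps are of larger order than $n^{-1/2}$.

### A.2 Proofs

**Proof of Lemma 2.3.** In (1), each outlier contributes at most $\Lambda/n$. This gives the first inequality in (3). For the second, replace a test function $g$ for $V_n(\theta)$ by

$$g\vee\Big(\Lambda-\min_{i\in O}|\cdot-X_i|\Big)_+.$$

The new function equals $\Lambda$ at the outliers and is no smaller at the inliers. Its $\mu_\theta$-integral has increased by at most $\Lambda\zeta_n$.

The empirical measure of the inliers converges to $\mu_\star$ in $W^{(\lambda)}$. Hence $V_n/n$ converges uniformly to $\sup_g\int g(\rho p_\star-p_\theta)$. This limit is continuous by Scheffé's lemma and vanishes on $\mathcal F_\varepsilon$. Off $\mathcal F_\varepsilon$, a bump function supported where $p_\theta<\rho p_\star$ shows that it is positive. ∎

**Proof of Theorem 3.1.** Write $b=1+\delta$. In case (i), $\delta$ is fixed and constants may depend on it. By Lemma A.2, $\psi$ is finite on $(1,\infty)$, and being convex it is continuous there.

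*Step 1: a plan with controlled second moment.* Let $b_0=1+(\delta\wedge1)/2$. We construct a plan $\pi$ from $\eta|_{Q_L}$ to $b_0\mathbf 1_{Q_L}$ such that

$$\mathrm E\int|x-y|^2d\pi\le C\delta^{-2}L^d,\qquad\delta\,\mathrm Ee\to0.\tag{8}$$

In case (i), take the dyadic plan whose finest cells have side in $[1,2)$. By (5), a cell of side $l$ leaves expected unmatched mass at most $C\exp(-cl^d)$. Summing over the scales gives (8).

In case (ii), translate $Q_L$ to $(0,L)$ and list its points as $x_1<\dots<x_r$. Put $l=1/b_0$ and

$$z_i=\min\Big\{\max_{j\le i}\big(x_j+(i-j)l\big),\ L-(r-i+1)l\Big\}.$$

Both sequences inside the minimum increase by at least $l$ at each step. The intervals $(z_i,z_i+l)$ are therefore disjoint, and they lie to the left of $L$. Spread the mass of $x_i$ uniformly on the $i$th interval, and discard what falls to the left of $0$. The discarded mass is at most $(r-b_0L)_+$.

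The mass of $x_i$ moves to the right by at most $l\max_{j\le i}\{\eta[x_j,x_i]-b_0(x_i-x_j)\}$. It moves to the left by at most $l\{\eta[x_i,L)-b_0(L-x_i)\}_+$. Under the Palm distribution, both bounds are stochastically smaller than $1+S_{\delta/2}$. The Mecke formula and (5) now give (8).

*Step 2: comparison of the boundary conditions.* Fix $\tau\in(0,1/2)$ and $T>1$. Put $b'=1+(1-\tau)\delta\ge b_0$ and $H=\sqrt T/\delta^2$. Divide $Q_L$ into equal cubes of side $K$, chosen so that $K\delta^2\to T$. Let $u$ be the distance to the union of their boundaries.

Take $g$ admissible for $N_L(b)$ and put $f=(g-u)_+$. With all integrals over $Q_L$,

$$\int g\,d(\eta-b)=\int(g\wedge u)\,d(\eta-b')+\int f\,d(\eta-b')-\tau\delta\int g.\tag{9}$$

The first term on the right is at most a sum of $(L/K)^d$ copies of $D_K(b')$. Since $f$ is 2-Lipschitz, (6) bounds the second term by

$$2\int_{\{g(x)>u(x)\}}|x-y|\,d\pi+ALe.$$

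We split this integral into three parts.

- On $\{u(x)\le2H\}$, Cauchy–Schwarz and (8) bound its expectation by $C\delta^{-1}L^d\sqrt{H/K}$.
- On $\{|x-y|>H\}$, its expectation is at most $C\delta^{-2}L^d/H$.
- On the remainder, $g(y)\ge H$. With $M=\tau\delta H/b'$ we have $2|x-y|\le|x-y|^2/M+Mg(y)/H$. The first summand contributes at most $CL^d/(\tau\delta^3H)$ in expectation. The second contributes at most $\tau\delta\int g$, which cancels against the last term of (9).

After this cancellation, the bounds no longer involve $g$. Therefore

$$\delta L^{-d}\,\mathrm EN_L(b)\le\delta K^{-d}\,\mathrm ED_K(b')+C\tau^{-1}T^{-1/4}+o(1).\tag{10}$$

*Step 3: case (i).* We have $K^{-d}\mathrm ED_K(b')\le\psi(b')$. Let $T\to\infty$ and then $\tau\to0$ in (10). This gives $\limsup L^{-d}\mathrm EN_L(b)\le\psi(b)$.

Conversely, for any fixed $K$, $D_L(b)$ dominates a sum of $\lfloor L/K\rfloor^d$ independent copies of $D_K(b)$. By the law of large numbers, $L^{-d}D_L(b)$ exceeds any given number below $\psi(b)$ w.h.p. Since $0\le D_L\le N_L$, these two facts give convergence in $L^1$ of both quantities.

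*Step 4: case (ii).* For a standard Brownian motion $\beta$ and $a>0$, put

$$\mathbf D_T(a)=\sup_g\Big\{-\int_0^Tg'(t)(\beta_t-at)\,dt\Big\}.$$

The supremum is over nonnegative 1-Lipschitz $g$ vanishing at $0$ and $T$. After integration by parts and rescaling, $\delta^3D_{T/\delta^2}(1+a\delta)$ is the same functional with $\beta_t$ replaced by $\delta(P_{t/\delta^2}-t/\delta^2)$.

The functional is $T$-Lipschitz for the uniform norm. By Donsker's theorem these variables converge in law to $\mathbf D_T(a)$. By Doob's inequality their second moments are bounded, so their means converge as well.

Set $c_1=\sup_TT^{-1}\mathrm E\mathbf D_T(1)$. This is finite by Lemma A.2. It is positive because a fixed tent function gives a positive value with positive probability. Brownian scaling shows that $\mathbf D_T(a)$ has the law of $a^{-3}\mathbf D_{a^2T}(1)$. Hence

$$\sup_TT^{-1}\mathrm E\mathbf D_T(a)=c_1/a.$$

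Since $D_K$ increases with $K$, the first term on the right of (10) has upper limit at most $c_1/(1-\tau)$. For the lower bound, use independent blocks of length $T/\delta^2$ and Chebyshev's inequality. The number of blocks tends to infinity because $L\delta^2\to\infty$. We conclude as in Step 3. ∎

**Proof of Theorem 3.2.** For an open cube $B$, let $g_{B,b}$ maximize $V(\eta|_B,b;u_B)$. By Lemma A.1, it increases with $B$ and decreases with $b$. The field $G_b=\sup_Bg_{B,b}$ is a translation-covariant function of $\eta$. Put $\gamma(b)=\mathrm EG_b(0)$.

For $x\in Q_{L-K}$ we have $g_{x+Q_K,b}(x)\le g_{Q_L,b}(x)\le G_b(x)$. Let $L\to\infty$ and then $K\to\infty$. Stationarity and monotone convergence give

$$L^{-d}\mathrm E\int g_{Q_L,b}\,dx\to\gamma(b),\qquad L^{-d}\mathrm E\int g_{Q_L,b}\,d\eta\to\mathrm E\int_{Q_1}G_b\,d\eta.\tag{11}$$

Using $g_{Q_L,b}$ as a test function for $D_L(b')$ yields

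$$\psi(b')\ge\psi(b)+(b-b')\gamma(b).$$

Thus $\gamma(b)$ is finite and $-\gamma(b)$ is a subgradient of $\psi$ at $b$. In particular, $G_b$ is a.s. finite and 1-Lipschitz. Also $\gamma(b)>0$, because a small tent at any point of $\eta\cap B$ has positive value. We now show that $\gamma$ is continuous.

For a covariant, nonnegative, 1-Lipschitz field $G$ with $\mathrm EG(0)<\infty$, let

$$J_b(G)=\mathrm E\int_{Q_1}G\,d\eta-b\,\mathrm EG(0).$$

Testing $D_L(b)$ with $G\wedge u_{Q_L}$ and arguing as for (11) gives $J_b(G)\le\psi(b)$. By (11), $J_b(G_b)=\psi(b)$. By dominated convergence and continuity of $\psi$, the monotone limits $G^\pm=\lim_{t\downarrow0}G_{b\pm t}$ both maximize $J_b$. So does their average $\bar G$.

The envelope $\sup_{x\in\eta}(\bar G(x)-|\cdot-x|)_+$ is covariant, lies below $\bar G$, and agrees with it on $\eta$. By maximality it equals $\bar G$ a.s. Suppose that $\bar G(y)>0$ and $r<\mathrm{dist}(y,\eta)$. Moving towards a nearly optimal $x$ shows that

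$$\max_{|y'-y|=r}\bar G(y')=\bar G(y)+r.$$

Hence $|\nabla\bar G|=1$ a.e. on $\{\bar G>0\}$. As in Lemma A.1, it follows that $\nabla G^+=\nabla G^-$ a.e.

The difference $G^--G^+$ is therefore constant in space, and by ergodicity it equals a deterministic number $c$. Since $0=J_b(G^-)-J_b(G^+)=(1-b)c$, we get $c=0$. So $\gamma$ is continuous, and $\psi'=-\gamma<0$.

Finally, take a Poisson process of intensity $1/b$ and supply $1$. By scaling, the corresponding field has mean $b^{1/d}\gamma(b)$. By Lemma A.1 and thinning, this mean is nonincreasing in $b$. Hence $\gamma$ is strictly decreasing and $\psi$ is strictly convex. ∎

**Proof of Theorem 4.2.** Write $\mathcal E=\mathcal E_\varepsilon$ and $U_n=n^{1/d-1}V_n$. By Fatou's lemma, $\mathcal E$ is lower semicontinuous. It is also finite on the nonempty set $\Theta_\varepsilon^\circ$. For $d\ge2$ this follows from Hölder's inequality, which gives $\int p_\star^{1-1/d}\le\sum_z\mu_\star(B_z)^{1-1/d}$. For $d=1$ it follows from $\psi(b)\le C/(b-1)$. Hence $\Theta_\varepsilon^*$ is nonempty and compact.

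*Step 1: one cube.* Let $\xi$ be Poisson with constant intensity $na$ on a cube $B$ of side $l\le\Lambda$, and let $q>a$. Dilate by $(na)^{1/d}$ and apply Theorem 3.1(i) with $L=l(na)^{1/d}$ and $A=\Lambda/l$. This shows that

$$n^{1/d-1}V(\xi,nq;u_B)\quad\text{and}\quad n^{1/d-1}V(\xi,nq\mathbf 1_B;\Lambda)\quad\text{tend to}\quad|B|\,a^{1-1/d}\psi(q/a)\tag{12}$$

in probability.

*Step 2: lower bound.* We claim that if $t<\mathcal E(\theta_0)$, then $\theta_0$ has a neighbourhood on which $\inf U_n>t$ w.h.p. For $\theta_0\notin\mathcal F_\varepsilon$ this follows from Lemma 2.3.

For $\theta_0\in\mathcal F_\varepsilon$, take the dyadic cubes of side $2^{-j}$ in $\mathcal X\cap[-j,j]^d$, and put

$$a_B=(1-1/j)\rho\inf_Bp_\star,\qquad q_B=(1+1/j)\sup_Bp_{\theta_0}>a_B.$$

By Fatou's lemma, $\sum_B|B|a_B^{1-1/d}\psi(q_B/a_B)>t$ for large $j$. Fix such a $j$. For all $\theta$ in a neighbourhood of $\theta_0$, we have $p_\theta\le q_B$ on each $B$. By (7) and thinning, $\xi_n$ dominates w.h.p. a Poisson process with intensity $na_B$ on each $B$. The claim follows from (4) and (12).

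*Step 3: upper bound.* Let $\theta\in\Theta^\circ_\varepsilon$, and choose $\rho<\rho'<\inf p_\theta/p_\star$. By (7), we may replace $\xi_n$ by $\xi^{\rho'}$. For an integer $R$, partition $\mathcal X$ into cubes of side $2^{-j}$ inside $[-R,R]^d$ and unit cubes outside, and apply (4).

On a small cube $B$, raise the intensity to $n\rho'\sup_Bp_\star$ and lower the supply to $n\inf_Bp_\theta$. For large $j$ the supply still exceeds the intensity. By (12), the contribution of the small cubes to the bound on $U_n(\theta)$ converges to a Riemann sum. As $j\to\infty$ and $\rho'\downarrow\rho$, this sum tends to a number no greater than $\mathcal E(\theta)$.

By Lemma A.2, the expected contribution of an outer cube $B_z$ is at most $C\mu_\star(B_z)^{1-1/d}$ if $d\ge2$, and at most $C\sup_{B_z}p_\star/p_\theta$ if $d=1$. The constant is uniform in $n$ and in $\rho'$ near $\rho$. The sum over the outer cubes therefore tends to zero as $R\to\infty$. By Markov's inequality, $U_n(\theta)<t$ w.h.p. for every $t>\mathcal E(\theta)$.

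*Step 4: conclusion.* Steps 2 and 3, together with (3), give the expansion. Let $S\subset\Theta$ be compact and disjoint from $\Theta_\varepsilon^*$. By lower semicontinuity, there are $\theta\in\Theta^\circ_\varepsilon$ and numbers $t',t$ with

$$\mathcal E(\theta)<t'<t<\min_S\mathcal E.$$

Cover $S$ by finitely many neighbourhoods from Step 2. Then w.h.p. $\inf_SU_n>t$ and $U_n(\theta)<t'$. By Lemma 2.3, $\hat\theta_n\notin S$ w.h.p.

For the last assertion, take $\theta$ with $\mathcal E(\theta)<\infty$, and let $\theta_\tau=(1-\tau)\theta+\tau\theta_\star$. Concavity gives

$$p_{\theta_\tau}\ge p_\theta^{1-\tau}p_\star^\tau\ge\max\{\rho^{1-\tau}p_\star,\ p_\theta\wedge p_\star\}.$$

Thus $\theta_\tau\in\Theta^\circ_\varepsilon$, and $\mathcal E(\theta_\tau)\to\mathcal E(\theta)$ as $\tau\downarrow0$ by dominated convergence. The infima of $\mathcal E$ over $\Theta^\circ_\varepsilon$ and over $\Theta$ are therefore equal. ∎

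**Proof of Corollary 4.3.** It suffices to show that $\theta_\star\notin\Theta^*_\varepsilon$. In case (i) this holds because $\mathcal E_\varepsilon(\theta_\star)=\int_{\mathbb R}\psi(1/\rho)\,dx=\infty$.

In case (ii), $\theta_t\in\Theta^\circ_\varepsilon$ for small $t$. The quotients $t^{-1}\{\psi(p_{\theta_t}/(\rho p_\star))-\psi(1/\rho)\}$ are bounded above, since $\psi$ is decreasing and locally Lipschitz. Theorem 3.2 and the reverse Fatou lemma give

$$\limsup_{t\downarrow0}\frac{\mathcal E_\varepsilon(\theta_t)-\mathcal E_\varepsilon(\theta_\star)}t\le\rho^{-1/d}\psi'(1/\rho)\int p_\star^{1-1/d}v<0.$$

In case (iii), choose $h$ so that $f=p_\star^{1-1/d}h^\top s$ has positive integral. Then (ii) applies to $\theta_t=\theta_\star+th$.

For the final assertion, suppose that there are $\theta_\varepsilon\in\Theta^*_\varepsilon$ with $|\theta_\varepsilon-\theta_\star|=o(\varepsilon)$ as $\varepsilon\downarrow0$. Then, uniformly on $\mathcal X$,

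$$b_\varepsilon:=p_{\theta_\varepsilon}/(\rho p_\star)=1+\varepsilon+o(\varepsilon).$$

So $\theta_\varepsilon$ is an interior minimizer of $\mathcal E_\varepsilon$ over $\Theta^\circ_\varepsilon$. Consequently $\int\gamma(b_\varepsilon)f_\varepsilon=0$, where $\gamma=-\psi'$ and $f_\varepsilon=p_\star^{-1/d}h^\top\nabla_\theta p_{\theta_\varepsilon}$ converges uniformly to $f$.

Choose $\kappa>1$ with $\int f_+>\kappa\int f_-$. Since $\gamma$ is positive and decreasing, for every $\tau\in(0,1)$ and all sufficiently small $\varepsilon$,

$$\gamma(1+(1-\tau)\varepsilon)\ge\kappa\,\gamma(1+(1+\tau)\varepsilon).$$

Take $\tau$ so small that $\{(1+\tau)/(1-\tau)\}^3\le\kappa$. Iteration gives $\gamma(1+\delta)\ge c\delta^{-3}$ along a sequence $\delta\to0$. But convexity and Lemma A.2 give

$$\gamma(1+\delta)\le2\psi(1+\delta/2)/\delta\le C\delta^{-2},$$

which is a contradiction. ∎

**Proof of Theorem 4.5.** For every $v\ne0$, the function $v^\top s$ is continuous, not identically zero and centred, so it is negative somewhere. Hence $\mathcal K$ is compact. The function $\mathcal B$ is lower semicontinuous, finite at $h_0$, and strictly convex where finite. It therefore has a unique minimizer.

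There are $c>0$ and finitely many compactly supported 1-Lipschitz functions $\phi_i$, with values in $[0,\Lambda]$, such that

$$\max_i\int\phi_i(p_\star-p_\theta)\ge c|\theta-\theta_\star|\qquad(\theta\in\Theta).\tag{13}$$

For $\theta$ near $\theta_\star$, use bumps supported where $v^\top s<0$ and the compactness of the unit sphere. For the remaining $\theta$, use bumps supported where $p_\theta<p_\star$ and the compactness of $\Theta$.

Part (ii) follows from (13) and the triangle inequality, because

$$\mathrm EW^{(\lambda)}(\hat\mu_n,\mu_\star)\le|I|^{-1/2}\int\sqrt{F(1-F)}+\Lambda\varepsilon_n.$$

For part (i), put $U_n(h)=\varepsilon_nV_n(\theta_\star+\varepsilon_nh)$, and recall that $n\varepsilon_n^2\to\infty$.

*Step 1: one interval.* Let $B$ be an interval of length at most $\Lambda$. The map $x\mapsto naF(x)$ sends $\xi^a|_B$ to a unit Poisson process on an interval of length $L=na\mu_\star(B)$. It sends the supply $np_\theta$ to the density $p_\theta/(ap_\star)$. Its derivative lies between $na\inf_Bp_\star$ and $na\sup_Bp_\star$. Transporting test functions by this map gives, with $A=\Lambda/|B|$,

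$$V(\xi^a,np_\theta;u_B)\ge\frac{D_L(b)}{na\sup_Bp_\star}\quad\text{if }\frac{p_\theta}{ap_\star}\le b\text{ on }B,\tag{14}$$

$$V(\xi^a|_B,np_\theta\mathbf 1_B;\Lambda)\le\frac{N_L(b)}{na\inf_Bp_\star}\quad\text{if }\frac{p_\theta}{ap_\star}\ge b\text{ on }B.\tag{15}$$

*Step 2: lower bound.* We claim that if $t<c_1\mathcal B(h_1)$, then $\inf U_n>t$ w.h.p. on a neighbourhood of $h_1$.

If $h_1\notin\mathcal K$, take a bump supported where $1+h_1^\top s<0$. Uniformly near $h_1$, it gives $V_n\ge cn\varepsilon_n-O_P(\sqrt n)$, so $U_n\to\infty$ there.

If $h_1\in\mathcal K$, take the dyadic intervals of length $2^{-j}$ in $\mathcal X\cap[-j,j]$, and put

$$a=1-\varepsilon_n-\varepsilon_n/j,\qquad v_B=\sup_B(1+h_1^\top s)+2/j.$$

For large $n$ and all $h$ near $h_1$, the condition in (14) holds with $b=1+\varepsilon_nv_B$. By (4), (7) and Theorem 3.1(ii), uniformly on this neighbourhood,

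$$U_n(h)\ge c_1\sum_B\frac{\mu_\star(B)}{v_B\sup_Bp_\star}-o_P(1).$$

By Fatou's lemma, the deterministic term exceeds $t$ for large $j$.

*Step 3: upper bound.* Let $h=(1-\tau)h^*+\tau h_0$ with $\tau\in(0,1)$, so that $1+h^\top s\ge\tau w$. Put $\theta=\theta_\star+\varepsilon_nh$ and $a=1-\varepsilon_n+\varepsilon_n/j$. Since $\inf w>0$, Assumption 4.4 gives, for large $j$ and $n$,

$$p_\theta/(ap_\star)\ge1+\tau\varepsilon_nw/2\quad\text{on }\mathcal X.$$

Replace $\xi_n$ by $\xi^a$, and partition $\mathcal X$ as in Step 3 of the proof of Theorem 4.2. By Lemma A.2, an outer interval contributes at most $C\tau^{-1}\sup_{B_z}w^{-1}$ in expectation to the bound on $U_n(h)$. These contributions have a sum that vanishes as $R\to\infty$.

On a small interval, use (15) with $b=1+\varepsilon_n\{\inf_B(1+h^\top s)-2/j\}$, and apply Theorem 3.1(ii). Letting $j\to\infty$ and then $R\to\infty$, we find that $U_n(h)<t$ w.h.p. for every $t>c_1\mathcal B(h)$. By convexity, $\mathcal B(h)\to\mathcal B(h^*)$ as $\tau\downarrow0$.

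*Step 4: conclusion.* Step 3 and Lemma 2.3 give $V_n(\hat\theta_n)=O_P(1/\varepsilon_n)=o_P(n\varepsilon_n)$. Testing with the functions in (13) gives

$$V_n(\hat\theta_n)/n\ge c|\hat\theta_n-\theta_\star|-\Lambda\varepsilon_n-O_P(n^{-1/2}).$$

So $(\hat\theta_n-\theta_\star)/\varepsilon_n$ lies in a fixed ball w.h.p. Apply the covering argument from the proof of Theorem 4.2 to this ball with a neighbourhood of $h^*$ removed. Steps 2 and 3 then give convergence to $h^*$. ∎

**Proof of Theorem 4.6.** After an affine change of variable, which rescales $\lambda$, we may take $\theta_\star=(0,1)$. By Lemma 2.3, $\hat\theta_n$ approaches $\mathcal F_\varepsilon$. Evaluating $p_\theta\ge\rho p$ at $0$ shows that $\sigma\le1/\rho$ on $\mathcal F_\varepsilon$, with equality only if $m=0$. By compactness, it suffices to prove that $\hat\sigma_n>1/\rho-2\tau$ w.h.p. for every small $\tau>0$.

Let $\sigma'=1/\rho-\tau>1$ and $\theta'=(0,\sigma')$, so that $p_{\theta'}\ge p/\sigma'$. Let $g$ maximize $V_n(\theta')$. As $|x|\to\infty$, the ratio $p_\theta/p_{\theta'}$ tends to $(\sigma/\sigma')^\alpha$ uniformly on $\Theta$. Hence there are constants $c,C,R>0$ such that, for all $\theta\in\Theta$ with $\sigma\le\sigma'-\tau$,

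$$V_n(\theta)-V_n(\theta')\ge n\int g(p_{\theta'}-p_\theta)\ge cn\int gp-Cn\int_{-R}^Rg.\tag{16}$$

We show that the last term is bounded in probability and that the one before it diverges.

Let $J$ be a component of $\{g>0\}$. Replacing $g$ on $J$ by $(g-t)_+$ and letting $t\downarrow0$ gives $\xi_n(J)\ge n\mu_{\theta'}(J)$. Choose $\rho'>\rho$ and $\delta>0$ with $(1+2\delta)\rho'=1/\sigma'$, and let $\nu=n\rho'\mu_\star$. On the event $\xi_n\le\xi^{\rho'}$,

$$\delta\nu(J)\le\xi^{\rho'}(J)-(1+\delta)\nu(J).$$

Let $Z(x)$ be the supremum of the right side over all intervals containing $x$. Splitting these intervals at $x$ gives $\mathrm EZ(x)\le2\mathrm ES_\delta=1/\delta$. If $g(x)>0$, the component of $x$ contains $(x-g(x),x+g(x))$. Since $p$ is bounded below on $[-R-\Lambda,R+\Lambda]$, it follows that $ng(x)\le CZ(x)$ for $|x|\le R$. Thus $n\int_{-R}^Rg=O_P(1)$.

Next, tile the line by intervals $B$ of length $\Lambda$, and put $a_B=(\rho/2)\inf_Bp$. The tail assumption provides a single $b>1$ such that $p_{\theta'}\le ba_B$ on every $B$. By (7), thinning and Lemma A.1, $g$ dominates w.h.p. the maximizer $g_B$ of $V(\xi_B,nba_B;u_B)$, where $\xi_B$ is Poisson with intensity $na_B$ on $B$.

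Dilate by $na_B$, so that $L=na_B\Lambda$, and use the dilated maximizer as a test function for $D_L(b+1)$. This gives

$$n\int_Bgp\ge na_B\int g_B\ge\frac{D_L(b)-D_L(b+1)}{na_B}\to\Lambda\{\psi(b)-\psi(b+1)\}$$

in probability. The limit is positive by Theorem 3.2 and does not depend on $B$. Summing over arbitrarily many intervals shows that $n\int gp\to\infty$ in probability.

The right side of (16) therefore diverges, and Lemma 2.3 gives $\hat\sigma_n>\sigma'-\tau$ w.h.p. ∎
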